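# Admissibility of the empirical distribution function and the number of modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the empirical distribution function $F_n$ can be improved, in mean integrated squared error (MISE) and at a fixed sample size $n$, simultaneously for all densities with a finite mean and at most $m$ modes. Admissibility turns out to be equivalent to the existence of certain positive cubature formulas on the faces of simplices. We deduce that the critical number of modes is $n-\sqrt{8n}+o(\sqrt n)$, and that $F_n$ is inadmissible for unimodal densities exactly when $n\ge3$. For $n$ above an absolute constant, we then construct one polygonal estimator, with no bandwidth to choose, whose MISE is strictly smaller than that of $F_n$ at every density with a finite mean and at most $n-\sqrt{8n}$ modes. At each fixed square integrable density with a finite mean and finitely many modes, its gain is asymptotically at least that of any finite-order kernel estimator with the best deterministic bandwidth.

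*Keywords:* Distribution function estimation, Admissibility, Polygonal estimator, Multimodal density, Cubature formula. *MSC:* 62C15, 62G05, 65D32.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent and identically distributed (iid) real random variables with distribution function $F$ and density $f$. The usual argument for smoothing the empirical distribution function $F_n$ is that smoothing lowers the risk. Read (1972) obtained a result of this kind for a linear interpolation of the sample. For kernel estimators, we refer to Azzalini (1981), Jones (1990) and Chacón et al. (2014), and for second-order minimax theory to Golubev and Levit (1996). Blanke and Bosq (2018) showed that no bandwidth is needed. If $f$ is Lipschitz and positive on its support $[0,1]$, joining the midpoints of the steps of $F_n$ lowers the MISE by $1/(4n^2)+O(n^{-3})$. These comparisons are asymptotic, and the sample size from which they apply depends on the unknown $F$.

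At a fixed sample size, Cohen and Kuo (1985) proved that $F_n$ is admissible among all distributions when the squared error is integrated against a fixed finite measure. For continuous $F$ and invariant losses, which are integrated against $dF$, inadmissibility results are due to Brown (1988) and Yu (1989). Over unimodal distributions, $F_n$ is asymptotically minimax (Lo, 1986). We know of no result deciding whether its MISE can be improved at all unimodal densities at once. This class is not convex, so projecting onto it gives no guarantee, and it contains arbitrarily sharp peaks.

We answer the question for every number of modes. Let $\mathcal M_m$ be the class of distributions with a finite mean and a density with at most $m$ modes. Theorem 3.6 gives a necessary and sufficient condition on $(n,m)$ for the admissibility of $F_n$ on $\mathcal M_m$. It implies that

- $F_n$ is inadmissible if $m<n/2$ or $m\le n-\sqrt{8n}$;
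- for each $\varepsilon>0$ and all large $n$, $F_n$ is admissible if $m\ge n-(1-\varepsilon)\sqrt{8n}$.

Theorem 4.3 shows that, for large $n$ and $m\le n-\sqrt{8n}$, exact domination is compatible with the full asymptotic gain of kernel smoothing. Our starting point is a feature of the midpoint polygon of Blanke and Bosq: inside the range of the sample, it differs from $F_n$ by the derivative of a function of constant sign that vanishes at the observations.

Section 2 introduces corrections of this derivative form. Section 3 is devoted to admissibility and Section 4 to the comparison with kernel estimators. A discussion follows in Section 5. Two technical propositions are proved in Appendices A and B.

## 2. Polygonal corrections

### 2.1. Definition

We write $F\in\mathcal M_m$ if $F$ has a finite mean and a density $f$ for which there are $z_1\le\dots\le z_m$ such that $f$ is nondecreasing before $z_1$, nonincreasing after $z_m$, and first nonincreasing, then nondecreasing, between consecutive $z_i$. The $z_i$ are unknown, and $f$ may be discontinuous or unbounded.

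An estimator is written $G=F_n+D$, where $D$ is a measurable function of the sample $X=(X_1,\dots,X_n)$ with values in $L^2(\mathbb R)$. We set
$$R(G,F)=\mathbb E\int(G-F)^2\,dt,\qquad \Delta(D)=R(F_n+D,F)-R(F_n,F).$$
The risk of $F_n$ is finite when $F$ has a finite mean, and $\Delta$ is convex in $D$. We call $F_n$ *admissible on* $\mathcal M_m$ if no $D$ has $\Delta(D)\le0$ on $\mathcal M_m$ with strict inequality for some $F$. *Equivariance* refers to increasing affine maps.

A *polygonal correction* is a data-dependent, continuous, piecewise linear function $\varphi$, constant outside a bounded interval, with $\mathbb E\|\varphi'\|_2^2<\infty$. It defines the estimator $F_n-\varphi'$, and we write $\Delta[\varphi]=\Delta(-\varphi')$.

### 2.2. Properties

Put $P\varphi=\int\varphi\,dF$ and $P_n\varphi=\int\varphi\,dF_n$. Integration by parts gives
$$\Delta[\varphi]=\mathbb E\|\varphi'\|_2^2-2\,\mathbb E(P\varphi-P_n\varphi).\tag{1}$$
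Between consecutive observations $x<y$, the midpoint polygon equals $F_n-\varphi'$ for the parabola $\varphi(t)=(t-x)(y-t)/(2n(y-x))$. For such a nonnegative function vanishing on the sample, the last term of (1) has the favourable sign whatever $F$ is.

The first lemma turns any estimator into a proper one.

**Lemma 2.1.** *Let $F$ have a finite mean.*

*(a) The risk does not increase if an estimator is averaged over permutations of the sample, or projected in $L^2$ onto the distribution functions.*

*(b) Replacing a distribution function $G$ by its linear interpolation $\widetilde G$ on a grid $x_0+\eta\mathbb Z$ increases the integrated squared error by at most $2\eta$.*

*Proof.* For (a), use Jensen's inequality and note that the distribution functions in $F+L^2$ form a closed convex set containing $F$. For (b), use $\int|\widetilde G-G|\le\eta$ and $|\widetilde G+G-2F|\le2$. ∎

For a finite family $x$ of points and $j\ge2$, let $s_j(x)$ be the largest $s$ such that $j$ of the points have mutual distances at least $s$. Define
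$$\sigma_j=\mathbb E\,s_j(X),\qquad \psi_j(t)=\min\big(\operatorname{dist}(t,X),\,s_j(X)\big).$$

**Lemma 2.2.** *If $F$ has a finite mean and $3n/4\le j<n$, then*
$$\mathbb E\|\psi_j'\|_2^2\le2n\sigma_j,\qquad \mathbb E(P\psi_j-P_n\psi_j)\ge\sigma_{j+1}/4 .$$

*Proof.* The derivative $\psi_j'$ equals $\pm1$ on a set of length at most $2ns_j(X)$ and vanishes elsewhere. Also $P_n\psi_j=0$.

Let $Y$ be an iid sample of size $n+1$, and $Y^i$ this sample without $Y_i$. By exchangeability,
$$\mathbb E P\psi_j=\frac1{n+1}\,\mathbb E\sum_{i=1}^{n+1}\min\big(\operatorname{dist}(Y_i,Y^i),\,s_j(Y^i)\big).$$
Choose $j+1$ points of $Y$ at mutual distances at least $s=s_{j+1}(Y)$. Each of the other $n-j$ points is at distance less than $s/2$ from at most one chosen point. Hence at least $2j+1-n\ge(n+1)/2$ terms of the sum are at least $s/2$. Finally, $\mathbb E s_{j+1}(Y)\ge\sigma_{j+1}$. ∎

## 3. Admissibility of the empirical distribution function

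### 3.1. Reduction to cubature formulas

For a vector $p$ with nonnegative entries, let $|p|$ be their sum. Let $\mathbb S_k=\{p\in[0,1]^k:|p|=1\}$, and let $\mathbb S_{k,m}$ be the set of its points with at most $m$ nonzero coordinates. For a multi-index $b$, put $B_b(p)=|b|!\,p^b/b!$. The uniform law on $\mathbb S_k$ has moments
$$\mathbb E\,p^b=\frac{(k-1)!\,b!}{(k-1+|b|)!}.\tag{2}$$

**Condition $\mathcal C(k,m,r)$.** *Some finitely supported probability measure on $\mathbb S_{k,m}$ has the moments (2) for all $|b|\le r$.*

**Lemma 3.1.** *$\mathcal C(k,m,r)$ fails if and only if there is a symmetric polynomial*
$$H=\sum_{|b|=r}h_bB_b\quad\text{with}\quad\sum_bh_b=0\quad\text{and}\quad H\ge1\text{ on }\mathbb S_{k,m}.\tag{3}$$

*Proof.* The $B_b$ with $|b|=r$ sum to one on $\mathbb S_k$ and span the polynomials of degree at most $r$ there. By (2), they have equal means, so $\sum h_b=0$ says that $H$ has mean zero. Such an $H$ clearly excludes $\mathcal C(k,m,r)$.

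Conversely, if the condition fails, the vector of means lies outside the compact convex hull of $\{(B_b(p))_b:p\in\mathbb S_{k,m}\}$. Separate it strictly, subtract a constant, rescale and symmetrize. ∎

In particular, the condition holds when $k\le m$. We now convert a polynomial (3) into a correction.

**Proposition 3.2.** *Let $m<k\le n$ and $r=n+1-k$, and let $H$ satisfy (3). Define*
$$\kappa=r\sum_b|h_b|,\qquad\lambda=\frac1{72kn^2\kappa^2},\qquad u=\frac16\min_{i<j\le k}|X_i-X_j|,$$
$$\Lambda_i(t)=\Big(1-\frac{|t-X_i|}u\Big)_+\ \ (1\le i\le k),\qquad\Lambda_0=1-\sum_{i=1}^k\Lambda_i,\qquad W=\prod_{l=k+1}^n\big(1-\Lambda_0(X_l)\big).$$
*There is a polygonal correction $\varphi^*$, defining an equivariant estimator, such that*
$$\Delta[\varphi^*]\le-\lambda\,\mathbb E(uW)<0\qquad\text{for all }F\in\mathcal M_m.$$

*Proof.* Let $e_i$ denote the coordinate vectors. We have $H=\sum h_b(B_b-B_{re_1})$. Each difference telescopes into terms $B_{a+e_i}-B_{a+e_1}$ with distinct multi-indices $a$, $|a|=r-1$. Thus $H=\sum_{a,i}\gamma_i(a)B_{a+e_i}$, where $\sum_i\gamma_i(a)=0$ and $|\gamma_i(a)|\le\sum|h_b|$. With $c_i(a)=r\gamma_i(a)/(a_i+1)$, this becomes
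$$H(p)=\sum_{|a|=r-1}B_a(p)\sum_ic_i(a)p_i,\qquad\sum_i(a_i+1)c_i(a)=0,\qquad|c_i(a)|\le\kappa.\tag{4}$$
Note that $\kappa\ge1$ by (3).

When $W>0$, each of $X_{k+1},\dots,X_n$ lies under exactly one of the tents $\Lambda_1,\dots,\Lambda_k$. Let $a_i$ be the number lying under $\Lambda_i$. Put $C=3n\kappa$ and
$$\varphi=W\Big(\sum_{i=1}^kc_i(a)\Lambda_i+C\Lambda_0\Big),\qquad\varphi^*=\lambda u\varphi,$$
with $\varphi=0$ when $W=0$.

Write $\mathbb E'$ for expectation given $X_1,\dots,X_k$. Let $p_i=P\Lambda_i$ and $p=(p_1,\dots,p_k)$, so that $p_0=1-|p|$. Almost surely $|p|>0$, because $X_1$ is in the support of $F$. The restriction of $W$ to a given value of $a$ has conditional expectation $B_a(p)$. Therefore
$$\mathbb E'W=|p|^{r-1},\qquad\mathbb E'P\varphi=H(p)+Cp_0|p|^{r-1}.$$
By (4), $nP_n\varphi\le(C+\kappa)W\sum_{l>k}\Lambda_0(X_l)$. Jensen's inequality gives $P(\Lambda_0(1-\Lambda_0))\le p_0|p|$. Consequently
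$$\mathbb E'(P\varphi-P_n\varphi)\ge H(p)+\Big(C-\frac{n-k}n(C+\kappa)\Big)p_0|p|^{r-1}\ge H(p)+2\kappa p_0|p|^{r-1}.\tag{5}$$

We now use the number of modes. The intervals $(X_i-3u,X_i+3u)$, $i\le k$, are disjoint, and at least $k-m$ of them contain none of $z_1,\dots,z_m$. For such an interval,
$$f(t)\le f(t-2u)+f(t+2u)\quad\text{for almost all }t\in(X_i-u,X_i+u).$$
So $p_i$ is at most the mass of its two outer thirds, where $\Lambda_0=1$. The $k-m$ smallest coordinates of $p$ therefore sum to at most $p_0$.

It follows that $p/|p|$ is within total variation distance $p_0/|p|$ of $\mathbb S_{k,m}$. Each $B_b$ is the probability of an event in $r$ independent trials, so it is $r$-Lipschitz for this distance. Hence
$$H(p)=|p|^rH(p/|p|)\ge|p|^{r-1}(|p|-\kappa p_0).$$
With (5), we obtain $\mathbb E'(P\varphi-P_n\varphi)\ge|p|^{r-1}=\mathbb E'W$. Finally, $\|\varphi'\|_2^2\le8kC^2W^2/u\le W/(\lambda u)$, and (1) gives the result. ∎

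The converse uses the stepwise Bayes method (Hsuan, 1979; Brown, 1981). Cubature nodes take the place of the usual priors on atomic distributions, which would require too many modes. A link between admissibility and moment problems is known for the binomial model (Skibinsky and Rukhin, 1989).

**Proposition 3.3.** *Suppose that $\mathcal C(k,m,n+1-k)$ holds for $1\le k\le n$. Let $I$ be a bounded interval. If $\Delta(D)\le0$ for all $F\in\mathcal M_m$ supported on $I$, then $D=0$ almost everywhere on $I^n$.*

*Proof.* Divide $I$ into $N$ equal cells. Let $U$ and $U_z$ be the uniform distribution functions on $I$ and on the cell $z$. For a partition $\tau$ of $\{1,\dots,n\}$ with $|\tau|$ blocks, define a law $Q_\tau$ as follows. Each block receives an independent uniformly chosen cell, and its observations are drawn independently and uniformly in that cell. Put $x_\tau=\mathbb E_{Q_\tau}\|D\|_2^2$.

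We prove by induction on $k=|\tau|$ that $x_\tau\to0$ as $N\to\infty$. This suffices, since for $|\tau|=n$ the law $Q_\tau$ is uniform on $I^n$ for every $N$.

*The prior.* Let $\sum_pw_p\delta_p$ be a measure given by $\mathcal C(k,m,n+1-k)$, and fix $\varepsilon\in(0,1)$. Draw a node $p$ with probability proportional to
$$w_p\,(k-s)!\ \varepsilon^s\prod_{i:\,p_i>0}p_i^{-1},\tag{6}$$
where $s$ is its number of nonzero coordinates. Draw independent uniform cells $Z_1,\dots,Z_k$ and set
$$F=\varepsilon U+(1-\varepsilon)\sum_ip_iU_{Z_i}.$$
Its density is constant on $I$ apart from at most $m$ raised cells, so $F\in\mathcal M_m$.

Label each observation by its mixture component, with label $0$ for $U$. Let $\tau$ be the partition in which equal nonzero labels form a block and each observation labelled $0$ is a singleton. Given $p$ and the labels, the sample has law $Q_\tau$.

For a block $A$, let $\pi_A=(1-\varepsilon)p_i$ if its label is $i\ge1$, and $\pi_A=0$ otherwise. Set
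$$\bar\pi_A=\mathbb E(\pi_A\mid\tau),\qquad\beta_\tau=\sum_{A\in\tau}\Big|\frac{\#A}n-\bar\pi_A\Big|\le2 .$$
Let $z(A)$ be the cell containing the observations of $A$. The cells of unused labels remain uniform, so
$$\mathbb E(F\mid\tau,X)=U+\sum_A\bar\pi_A(U_{z(A)}-U).$$
Thus $v=F_n-\mathbb E(F\mid\tau,X)$ satisfies $\|v\|_2\le|I|^{1/2}(N^{-1/2}+\beta_\tau)$.

Averaging $\Delta(D)\le0$ over the prior gives $\mathbb E(\|D\|_2^2+2\langle D,v\rangle)\le0$. The contribution of $|\tau|<k$ tends to zero by the induction hypothesis and the Cauchy–Schwarz inequality. For the other partitions, use $\|D\|_2^2+2\langle D,v\rangle\ge\frac12\|D\|_2^2-2\|v\|_2^2$. We obtain
$$\limsup_{N\to\infty}\sum_{|\tau|=k}\mathbb P(\tau)x_\tau\le4|I|\sum_{|\tau|\ge k}\mathbb P(\tau)\beta_\tau^2,\tag{7}$$
where $\mathbb P(\tau)$ and $\beta_\tau$ do not depend on $N$.

*The limit $\varepsilon\to0$.* We may compute (7) with the unnormalized weights (6). The event that more than $k-s$ labels are $0$ has weight $O(\varepsilon^{k+1})$. Outside this event $|\tau|\le k$, with equality only if all $s$ nonzero labels occur and exactly $k-s$ labels are $0$.

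A given partition with block sizes $a_1+1,\dots,a_k+1$ therefore has weight
$$\varepsilon^k\sum_pw_p\sum_{\rho}\prod_{i=1}^kp_{\rho(i)}^{a_i}+O(\varepsilon^{k+1}).$$
Here $\rho$ runs over the permutations of $\{1,\dots,k\}$ and $0^0=1$. Each labelling is counted $(k-s)!$ times, which accounts for the factorial in (6).

Inserting $\pi_A$ for the $i$th block raises $a_i$ by one in the leading term. The degrees involved are $n-k$ and $n-k+1$, so both sums are given by (2). It follows that the weight of $\tau$ is of exact order $\varepsilon^k$, and that
$$\bar\pi_A=\frac{a_i+1}{k+|a|}+O(\varepsilon)=\frac{\#A}n+O(\varepsilon).$$
Thus $\beta_\tau=O(\varepsilon)$ for $|\tau|=k$. Now (7) gives $\limsup_Nx_\tau=O(\varepsilon)$, and $x_\tau$ does not depend on $\varepsilon$. ∎

### 3.2. The critical number of modes

We first give two obstructions to cubature. The second applies the classical Christoffel bound to one coordinate; see Kuperberg (2006) for a related use of one-dimensional quadrature. Let $\mathcal L_a$ be the Laguerre polynomials, orthonormal for the standard exponential law, with $\mathcal L_a(0)=1$. Set
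$$d_n=\big\lceil\sqrt{(n+3)/2}\,\big\rceil-1,\qquad k_n=n+1-2d_n.$$

**Proposition 3.4.** *(a) For $m<k$, $\mathcal C(k,m,2)$ holds if and only if $k+1\le2m$.*

*(b) If $1\le m\le n-\sqrt{8n}$, then $m<k_n$ and $\mathcal C(k_n,m,2d_n)$ fails. One can choose $H$ in (3), depending only on $n$, with $\log\sum|h_b|=O(n\log n)$.*

*Proof.* (a) The mean of $\sum p_i^2$ is $2/(k+1)$, and its range on $\mathbb S_{k,m}$ is $[1/m,1]$. For a symmetric measure, this mean determines all moments of degree at most two.

(b) Write $d=d_n\ge1$, $k=k_n$ and $x=\sqrt{(n+3)/2}$. Then
$$\frac{kd}{d+1}=n+5-4x-\frac{2(d+1-x)^2}{d+1}>n+4-\sqrt{8n+24}\ge m.$$
Let $q=(d+1)^{-1}\sum_{a=0}^d\mathcal L_a$, and let $\Gamma$ have the gamma law of shape $k$. On $\mathbb S_k$ define
$$H(p)=(d+1)\sum_{i=1}^k\mathbb E\,q(\Gamma p_i)^2-k.$$
For uniform $p$, the variable $\Gamma p_i$ is exponential, so $H$ has mean zero. Since $q(0)=1$, on $\mathbb S_{k,m}$ we have $H\ge(d+1)(k-m)-k$, which is a positive integer.

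The absolute values of the coefficients of $q^2$ sum to at most $4^d$. For $l\le2d$, we have $\mathbb E\Gamma^l\le(n+1)^{2d}$, and the coefficients of $p_i^l|p|^{2d-l}$ in the basis $(B_b)$ lie in $[0,1]$. This basis has $\binom n{2d}$ elements, and the bound follows. ∎

The second obstruction is asymptotically sharp. The following result is proved in Appendix A.

**Proposition 3.5.** *Let $0<\varepsilon<1$. For all sufficiently large $k$, $\mathcal C(k,k-j,r)$ holds whenever $j,r\ge\varepsilon\sqrt k$ and $jr\le(2-\varepsilon)k$.*

These propositions combine into our main result.

**Theorem 3.6.** *Let $n,m\ge1$.*

*(a) $F_n$ is admissible on $\mathcal M_m$ if and only if $\mathcal C(k,m,n+1-k)$ holds for all $m<k\le n$. Otherwise, an equivariant estimator whose values are distribution functions has strictly smaller MISE at every $F\in\mathcal M_m$.*

*(b) There is an integer $m_n\le n$ such that $F_n$ is admissible on $\mathcal M_m$ exactly when $m\ge m_n$. For every $n$, we have $m_n\ge n/2$ and $m_n>n-\sqrt{8n}$. Moreover,*
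$$m_n=n-\sqrt{8n}+o(\sqrt n).$$

*(c) For $m=1,2,3$, $F_n$ is admissible on $\mathcal M_m$ if and only if $n\le2m$.*

*Proof.* Part (a) follows from Lemmas 2.1 and 3.1 and Propositions 3.2 and 3.3, since the interval $I$ is arbitrary.

The criterion is monotone in $m$ and void for $m\ge n$, which defines $m_n$. The two lower bounds come from Proposition 3.4, with $k=n-1$ and $k=k_n$.

For the upper bound, let $0<\varepsilon<1$, $m\ge n-(1-\varepsilon)\sqrt{8n}$ and $m<k\le n$. Define $j$ and $r$ by adding $\lceil\varepsilon\sqrt n/2\rceil$ to $k-m$ and to $n+1-k$, respectively. For large $n$, uniformly in $k$,
$$j+r\le(1-\varepsilon)\sqrt{8n}+\varepsilon\sqrt n+3\le(1-\varepsilon/2)\sqrt{8k}.$$
Hence $jr\le(2-\varepsilon)k$. Proposition 3.5, applied with $\varepsilon/2$, gives $\mathcal C(k,k-j,r)$, which implies $\mathcal C(k,m,n+1-k)$.

For (c), it remains to check the criterion when $n\le2m$. Degree one is handled by the vertices and degree two by Proposition 3.4(a). The only other case is $\mathcal C(4,3,3)$. Give weight $1/40$ to each vertex of the tetrahedron and $9/40$ to the centre of each face. The means of $p_1^3$, $p_1^2p_2$ and $p_1p_2p_3$ are then $1/20$, $1/60$ and $1/120$, as (2) requires. ∎

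For example, with $n=100$ a single estimator improves on $F_n$ at every density with a finite mean and at most $71$ modes.

## 4. Comparison with kernel distribution estimators

The gain guaranteed by Proposition 3.2 is very small. We first amplify it, and then use it to cover the possible losses of a spectral smoother. In this section $n$ exceeds an absolute constant, and
$$M=\lceil6\log n\rceil,\qquad\ell=n-M,\qquad\delta=1/\log n.$$

### 4.1. Amplification of the gain

**Proposition 4.1.** *There is a polygonal correction $\Phi$, defining an equivariant estimator, such that $\Delta[\Phi]\le-\sigma_\ell/(32n^2)$ for all $F\in\mathcal M_m$ with $m\le n-\sqrt{8n}$.*

*Proof.* Take $k=k_n$, and let $\varphi^*$ be given by Propositions 3.2 and 3.4(b). Then $\log(1/\lambda)=O(n\log n)$.

Summing over the $k$-point subsamples gives $\sigma_k\le6\cdot2^n\,\mathbb Eu$. Also $1-W\le\sum_{l>k}\Lambda_0(X_l)$ and $u\Lambda_0(X_l)\le s_{k+1}(X)$. Therefore
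$$\sigma_k\le12n2^n\big(\mathbb E(uW)+\sigma_{k+1}/2\big).$$
Put $t=\min(\lambda,(48n^22^n)^{-1})$ and $\varphi_1=(\varphi^*+t\psi_k)/2$. By convexity, (1) and Lemma 2.2,
$$\Delta[\varphi_1]\le\frac12\Big(-\lambda\mathbb E(uW)-\frac t2\sigma_{k+1}+2nt^2\sigma_k\Big)\le-\frac{t\sigma_k}{48n2^n}\le-e^{-n^2}\sigma_k.$$

Next, let $\lambda_j=2^{-2^{\ell-1-j}}/(4n^2)$, so that $4n^2\lambda_j^2=\lambda_{j-1}$. For $\varphi_2=\sum_{j=k}^{\ell-1}\lambda_j\psi_j$, Lemma 2.2 and the Cauchy–Schwarz inequality give a telescoping bound:
$$\Delta[\varphi_2]\le\sum_{j=k}^{\ell-1}\Big(2n^2\lambda_j^2\sigma_j-\frac{\lambda_j}2\sigma_{j+1}\Big)=\frac{\lambda_{k-1}}2\sigma_k-\frac{\sigma_\ell}{16n^2}.$$
Since $\ell-k\sim\sqrt{2n}$, we have $\lambda_{k-1}\le e^{-n^2}$. Take $\Phi=(\varphi_1+\varphi_2)/2$. ∎

### 4.2. A spectral smoother

We shrink the empirical characteristic function $\hat f_n$ on frequency blocks, in the manner of James and Stein (1961). This device is well established in density estimation (Rigollet, 2006; Efromovich, 2008). We add damping factors to obtain a bound valid for every $F$ with a finite mean.

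Let $\hat f$ be the characteristic function of $F$, and let $\nu(d\omega)=d\omega/(\pi\omega^2)$ on $(0,\infty)$. For $s>0$, let $\nu_s$ be the normalized restriction of $\nu$ to $[s,se^\delta]$. For $g\ge0$, Fubini's theorem gives
$$\int g\,d\nu=c_\delta\iint g\,d\nu_s\,\nu(ds),\qquad c_\delta=\frac{1-e^{-\delta}}\delta.\tag{8}$$

Regard $L^2(\nu_s;\mathbb C)$ as a real Hilbert space, with unit vectors $\mathbf e_s(t):\omega\mapsto e^{i\omega t}$. For a finite family $x=(x_i)$, define
$$Q=\Big\|\sum_i\mathbf e_s(x_i)\Big\|^2,\qquad L=\frac1n\Big\|\sum_i\mathbf e_s(x_i)\otimes\mathbf e_s(x_i)\Big\|_{\rm HS},$$
where HS denotes the Hilbert–Schmidt norm. Let $T$ be the least number of points to delete so that all remaining mutual distances exceed $1/(n^2s)$. Set
$$\mu_s(x)=\min\Big(1,\frac nQ,\frac{n^{31}}{Q^{25}}\Big)\,n^{-6(1000L-1)_+}\,e^{-T}\,\mathbb I_{\{T\le M\}},\qquad\bar\mu(\omega)=\frac1\delta\int_{\omega e^{-\delta}}^\omega\mu_s(X)\frac{ds}s.$$
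The function $\bar\mu$ takes values in $[0,1]$ and vanishes near zero. Define, in the $L^2$ sense,
$$D_n(t)=\frac1\pi\int_0^\infty\bar\mu(\omega)\operatorname{Im}\big(e^{-i\omega t}\hat f_n(\omega)\big)\frac{d\omega}\omega.$$
The estimator $F_n+D_n$ is equivariant. By Parseval's identity, its loss is $\int|(1-\bar\mu)\hat f_n-\hat f|^2d\nu$. Finally, put
$$\theta_s=\int|\hat f|^2d\nu_s,\qquad E_n=\{s\ge\log^2n:\ \theta_s\le n^{-7/8}\}.$$
The next proposition is proved in Appendix B.

**Proposition 4.2.** *For every $F$ with a finite mean, there is $J_n(F)\ge0$ such that*
$$\Delta(D_n)\le-J_n(F)+4n^{-4}\sigma_\ell.$$
*If in addition $F$ is fixed and has a density $f\in L^2$, then*
$$J_n(F)\ge\frac{1-o(1)}n\int_{E_n}\frac{\nu(ds)}{1+n\theta_s}.$$

### 4.3. The final estimator

Start from
$$F_n+\Big(1-\frac1n\Big)D_n-\frac1n\Phi'.$$
Average over permutations of the sample and project onto the distribution functions. Then interpolate linearly on the grid $\min_iX_i+n^{-4}s_\ell(X)\mathbb Z$. Call the result $G_n$. When $F$ has a density, $G_n$ is almost surely a continuous piecewise linear distribution function. It is equivariant and depends only on the sample.

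A *finite-order kernel* is a symmetric integrable function $K$ with $\int K=1$ and $\int|yK(y)|\,dy<\infty$, whose Fourier transform satisfies $1-\hat K(\omega)\sim a\omega^q$ as $\omega\downarrow0$, for some $a\ne0$ and $q\ge2$. Let $K_{n,h}(t)=\int F_n(t-hy)K(y)\,dy$.

**Theorem 4.3.** *(a) There is an absolute constant $n_0$ such that, for $n\ge n_0$,*
$$R(G_n,F)<R(F_n,F)\qquad\text{for all }F\in\mathcal M_m\text{ with }m\le n-\sqrt{8n}.$$

*(b) Let $F$ have a finite mean and a square integrable density with finitely many modes. For every finite-order kernel $K$, as $n\to\infty$,*
$$R(F_n,F)-R(G_n,F)\ge(1-o(1))\sup_{h>0}\big\{R(F_n,F)-R(K_{n,h},F)\big\}.$$

*Proof.* For $F$ as in (a), convexity, Lemma 2.1 and Propositions 4.1 and 4.2 give
$$R(F_n,F)-R(G_n,F)\ge\Big(1-\frac1n\Big)J_n(F)+\Big(\frac1{32n^3}-\frac6{n^4}\Big)\sigma_\ell.\tag{9}$$
As $\sigma_\ell>0$, this proves (a). In (b), inequality (9) holds for all large $n$. It is thus enough to show that $J_n(F)\ge(1-o(1))\gamma$ along any sequence of bandwidths $h$ with positive gain $\gamma=R(F_n,F)-R(K_{n,h},F)$.

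By Chacón et al. (2014, Theorem 1), for $h\ge0$,
$$R(K_{n,h},F)=\int\Big\{\frac1n\hat K(h\omega)^2\big(1-|\hat f(\omega)|^2\big)+\big(1-\hat K(h\omega)\big)^2|\hat f(\omega)|^2\Big\}\nu(d\omega).$$
Put $g=|1-\hat K|$ and $A=\int g\,d\nu\in(0,\infty)$. Subtracting this formula from its value at $h=0$ gives
$$n\gamma\le2Ah-\int g(h\omega)^2\big(1+(n-1)|\hat f(\omega)|^2\big)\nu(d\omega).\tag{10}$$
Since $|\hat f|^2\ge1/2$ near zero, the integral is at least $cn\min(h^{2q},h)$ for some $c>0$. So $\gamma>0$ forces $h=O(n^{-1/(2q-1)})$.

Let $g_\delta(s)=\min_{[s,se^\delta]}g$ and $V=\int g_\delta(s)^2(1+n\theta_{s/h})\,\nu(ds)$. Rescaling (10) and using (8), we find $n\gamma/h\le2A-(1-o(1))V$. Hence
$$V=O(1),\qquad\gamma\le(1+o(1))\frac{hA^2}{nV}.$$

On a compact set $S\subset\{s>0:g(s)>0\}$, $g_\delta$ converges uniformly to $g$. Since $h\log^2n\to0$ and $V=O(1)$, we get $\nu(S\setminus hE_n)=O(n^{-1/8})$. Exhausting $\{g>0\}$ by such sets yields $\int_{hE_n}g_\delta\,d\nu\to A$. By the Cauchy–Schwarz inequality,
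$$A^2-o(1)\le V\int_{hE_n}\frac{\nu(ds)}{1+n\theta_{s/h}}=\frac Vh\int_{E_n}\frac{\nu(ds)}{1+n\theta_s}.$$
Proposition 4.2 completes the proof. ∎

If $f$ also has a square integrable derivative, the Gaussian kernel shows that the gain of $G_n$ is at least of order $n^{-4/3}$. By Theorem 3.6, no estimator can satisfy part (a) with $\sqrt8$ replaced by a smaller constant.

## 5. Discussion

A bound on the number of modes only slightly below $n$ is enough to improve on $F_n$ at a fixed sample size, with no smoothness assumption. Knowing the support does not change the threshold. Proposition 3.3 uses only densities supported on a prescribed interval, so the criterion of Theorem 3.6 also holds for the subclass supported on $[0,1]$.

Theorem 3.6(a) applies to every $n$. In contrast, the constants in Section 4 were chosen for ease of proof, and the resulting $n_0$ is very large. We make no claim about the behaviour of $G_n$ in small samples, and a simple estimator with the same two properties would be useful. The exact order of $m_n-n+\sqrt{8n}$ also remains open.

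## Appendix A. Proof of Proposition 3.5

Put $m=k-j$. Both $j$ and $r$ are of order $\sqrt k$, and all estimates below are uniform for fixed $\varepsilon$. Suppose that $H$ satisfies (3). Let $\xi_1,\xi_2,\dots$ be iid standard exponential variables. By homogeneity, $\mathbb EH(\xi_1,\dots,\xi_k)=0$. We shall show that this expectation is positive.

### A.1. Reduction to one variable

The polynomial $H_0(x_1,\dots,x_m)=H(x_1,\dots,x_m,0,\dots,0)$ is nonnegative on $[0,\infty)^m$ and is not zero. Rescale $H$ so that $\mathbb EH_0(\xi)=1$. On polynomials in one variable, define the functional
$$\mathcal E_vq=(1+v)\,\mathbb Eq(\xi_1)-v\,q(0),$$
and set $g(v)=\mathcal E_v^{\otimes m}H_0$. Thus $g(0)=1$, and $g(v)$ is obtained by multiplying the expectation of each monomial involving exactly $s$ variables by $(1+v)^s$.

Let $V$ be the ratio of independent gamma variables with shapes $j$ and $m+1$. Then $1/(1+V)$ has the beta law with parameters $(m+1,j)$, and
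$$\mathbb E(1+V)^s=\binom ks\Big/\binom ms,\qquad s\le m.$$
Since $H$ is symmetric and $r\le m$, it follows that
$$\mathbb EH(\xi_1,\dots,\xi_k)=\mathbb Eg(V)=\mathbb E\phi(Y),\qquad Y=\frac{mV}j,\quad\phi(y)=g\Big(\frac{jy}m\Big).\tag{A.1}$$

### A.2. Sign and coefficients of $\phi$

Let $d=\lceil r/2\rceil$. The Gauss–Radau formula for the exponential law is a positive rule on $[0,\infty)$, exact up to degree $2d$, with weight $1/(d+1)$ at zero (Gautschi, 2004). For $0\le v\le1/d$, the functional $\mathcal E_v$ is therefore represented, up to degree $r$, by a positive measure on $[0,\infty)$. Hence $g(v)\ge0$ for these $v$. Since $m/(jd)\ge2/(2-\varepsilon)-o(1)$, for large $k$ we get
$$\phi\ge0\quad\text{on }[0,1+\varepsilon/2].\tag{A.2}$$

Each $\xi_i$ can be written as half the sum of two squared standard Gaussian variables. For a polynomial of degree $2r$ in Gaussian variables, hypercontractivity states that $\|\cdot\|_4\le3^r\|\cdot\|_2$ (Janson, 1997, Chapter 5). With Hölder's inequality, this gives $\|H_0(\xi)\|_2\le9^r\|H_0(\xi)\|_1=9^r$.

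Expand $H_0$ in the orthonormal basis $\prod_i\mathcal L_{a_i}(x_i)$, $|a|\le r$. We have $\mathcal E_v\mathcal L_a=-v$ for $a\ge1$. There are $\binom ms\binom rs\le(mr)^s/s!^2$ basis elements with exactly $s$ nonzero indices. Write $\phi(y)=\sum_{s\le r}\phi_sy^s$. The Cauchy–Schwarz inequality and $jr\le2m$ yield
$$|\phi_s|\le9^r\Big(\frac jm\Big)^s\frac{(mr)^{s/2}}{s!}\le9^r\frac{(2j)^{s/2}}{s!}.\tag{A.3}$$

### A.3. Conclusion

The density of $V$ is $\frac{k!}{(j-1)!\,m!}v^{j-1}(1+v)^{-k-1}$. By Stirling's formula, that of $Y$ is
$$\exp\{-j\iota(y)+o(j)\},\qquad\iota(y)=y-1-\log y,$$
uniformly on compact subsets of $(0,\infty)$. Moreover,
$$\mathbb EY^{r+j}=\prod_{i=0}^{r+j-1}\frac{1+i/j}{1-i/m}=e^{O(j)}.$$
By (A.3), $|\phi(y)|\le e^{O(j)}y^r$ for $y\ge1$. For a sufficiently large constant $y_0\ge2$, we thus have
$$\mathbb E\big(|\phi(Y)|\,\mathbb I_{\{Y>y_0\}}\big)\le e^{O(j)}y_0^{-j}\,\mathbb EY^{r+j}\le e^{-j}.$$

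Let $\widetilde\phi$ be the truncation of $\phi$ at degree $t=\lceil j/\sqrt{\log j}\rceil$. On $[0,y_0]$, (A.3) gives
$$|\phi-\widetilde\phi|\le9^r\sum_{s>t}j^{-s/3}\le e^{-j}.$$
Put $I=[1,1+\varepsilon/4]$ and $J=\int_I|\widetilde\phi|$. Expanding $\widetilde\phi$ in the Legendre polynomials of $I$ gives
$$\sup_{[0,y_0]}|\widetilde\phi|\le C^{t+1}J=e^{o(j)}J,$$
where $C$ depends only on $\varepsilon$. As $\widetilde\phi(0)=1$, we have $J\ge e^{-o(j)}$. Consequently $\sup_{[0,y_0]}|\phi|\le e^{o(j)}J$ and, by (A.2), $\int_I\phi\ge J/2$.

Using (A.2) again, we conclude that
$$\mathbb E\phi(Y)\ge Je^{-j\iota(1+\varepsilon/4)-o(j)}-Je^{-j\iota(1+\varepsilon/2)+o(j)}-e^{-j}.$$
Since $\iota(1+\varepsilon/4)<\iota(1+\varepsilon/2)<1$, this is positive for large $k$. By (A.1), we have reached a contradiction, and Lemma 3.1 applies. ∎

## Appendix B. Proof of Proposition 4.2

### B.1. Study of one block

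Fix $s$ and work in $L^2(\nu_s;\mathbb C)$. Put
$$\Delta_s=\mathbb E\|(1-\mu_s(X))\hat f_n-\hat f\|^2-\mathbb E\|\hat f_n-\hat f\|^2.$$
Let $Y$ be an iid sample of size $n+1$. Write $Q,L,T,\mu$ for the quantities computed from $Y$, and $Q_i,L_i,T_i,\mu_i$ for those computed without $Y_i$. Let $\operatorname{av}$ denote the average over $1\le i\le n+1$.

Set $\mathbf e_i=\mathbf e_s(Y_i)$, $S=\sum\mathbf e_i$ and $b_i=\langle S,\mathbf e_i\rangle$. Then
$$Q_i=Q-2b_i+1,\qquad\operatorname{av}b_i=\frac Q{n+1},\qquad\operatorname{av}b_i^2\le QL.$$
The last bound holds because the operator norm is at most the Hilbert–Schmidt norm. Since $\mathbb E\mathbf e_i=\hat f$, exchangeability gives $\Delta_s=\mathbb EU$, where
$$U=n^{-2}\operatorname{av}(\mu_i^2Q_i-2\mu_iy_i),\qquad y_i=Q_i-n\langle S-\mathbf e_i,\mathbf e_i\rangle=Q+n+1-(n+2)b_i.$$
We shall use
$$\operatorname{av}y_i=n+1-\frac Q{n+1},\qquad(\operatorname{av}y_i^2)^{1/2}\le(n+2)(1+\sqrt{QL}),\qquad|y_i|\le Q_i+n\sqrt{Q_i}.\tag{B.1}$$

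Deleting a point changes $\sqrt Q$ by at most $1$ and $L$ by at most $1/n$. Also $T_i\in\{T-1,T\}$, and $T_i=T$ if no other point lies within $1/(n^2s)$ of $Y_i$. In an optimal deletion, each deleted point is within this distance of at most two retained points. So $T_i\ne T$ for at most $3T$ indices.

Let $\mathcal G=\{Q\le n^{3/2},\ L\le1/500,\ T\le M\}$. Outside $\mathcal G$, the preceding bounds and the definition of $\mu_s$ give $\mu_i\le2n^{-6}\mathbb I_{\{T_i\le M\}}$ for all $i$. Therefore
$$U\le5\operatorname{av}\mu_i\le10n^{-6}\operatorname{av}\mathbb I_{\{T_i\le M\}}\qquad\text{outside }\mathcal G.\tag{B.2}$$

On $\mathcal G$, write $\mu_i=\mu(1+\eta_i)$ and $Q^*=\max(Q,n)$. The error terms that follow are uniform in $s$ and $Y$. The first factor of $\mu_s$ has logarithmic derivative at most $25/\max(Q,n)$ in absolute value, and $|Q_i-Q|=O(n^{-1/2}Q^*)$. Hence
$$|\eta_i|\le\frac{51|b_i|}{Q^*}+O\Big(\frac{\log n}n\Big)=o(1)\qquad\text{if }T_i=T.$$
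For the at most $3M$ other indices, $|\eta_i|\le2$ and $|y_i|=O(n^{7/4})$. By (B.1) and the Cauchy–Schwarz inequality,
$$\operatorname{av}|\eta_iy_i|\le\Big(\frac{51\sqrt{QL}}{Q^*}+O\Big(\frac{\log n}n\Big)\Big)(n+2)(1+\sqrt{QL})+O(Mn^{3/4})\le n(51L+o(1)).$$
Moreover, $\operatorname{av}y_i=n(1+o(1))$. As $\mu Q^*\le n$, we also have $\operatorname{av}\mu_i^2Q_i\le\mu n(1+o(1))$. Thus, for an absolute sequence $\alpha_n\to0$ and large $n$,
$$U\le-\frac\mu n(1-102L-\alpha_n)\le0\qquad\text{on }\mathcal G.\tag{B.3}$$

### B.2. Integration over the blocks

For the sample $X$, the condition $T\le M$ means that $s_\ell(X)>1/(n^2s)$, and
$$\int\mathbb P\big(s_\ell(X)>1/(n^2s)\big)\,\nu(ds)=\frac{n^2\sigma_\ell}\pi<\infty.\tag{B.4}$$
Jensen's inequality at each frequency, followed by the interchange of integrals used in (8), gives $\Delta(D_n)\le c_\delta\int\Delta_s\,\nu(ds)$. The interchange is justified by (B.4), since the difference of squared errors is at most $5\mu_s(X)$ in absolute value.

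Now (B.2)–(B.4) prove the first assertion, with
$$J_n(F)=\frac{c_\delta}n\int\mathbb E\big(\mu\,(1-102L-\alpha_n)\,\mathbb I_{\mathcal G}\big)\,\nu(ds).\tag{B.5}$$

### B.3. Study of $J_n(F)$

Let $f\in L^2$. All limits below are uniform in $s\in E_n$. The density of $Y_1-Y_2$ is bounded by $\|f\|_2^2$, so $\mathbb P(T>0)=O(1/s)\to0$.

The density of $\nu_s$ is $O(1/(\delta s))$. Plancherel's theorem therefore gives
$$v_s:=\mathbb E\langle\mathbf e_1,\mathbf e_2\rangle^2\le\|f\|_2^2\int\Big(\int\cos(\omega t)\,\nu_s(d\omega)\Big)^2dt=O\Big(\frac1{\delta s}\Big)\to0.$$
Hence $\mathbb EL^2=(n+1)(1+nv_s)/n^2\to0$.

Next, $Q=n+1+\sum_{i\ne j}\langle\mathbf e_i,\mathbf e_j\rangle$ has mean $(n+1)(1+n\theta_s)$. The operator $\mathbb E(\mathbf e_1\otimes\mathbf e_1)$ has Hilbert–Schmidt norm $\sqrt{v_s}$, so $\mathbb E\langle\mathbf e_1,\hat f\rangle^2\le\theta_s\sqrt{v_s}$. The variance formula for $U$-statistics yields
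$$\operatorname{Var}Q=O\big(n^2v_s+n^3\theta_s\sqrt{v_s}\big)=o\big((\mathbb EQ)^2\big).$$

Since $\mathbb EQ=O(n^{9/8})$, the event $\{Q\le n^{5/4},\ L\le10^{-3},\ T=0\}$ has probability tending to one. It is contained in $\mathcal G$, and on it $\mu=\min(1,n/Q)$. Consequently
$$(1+n\theta_s)\,\mu\,(1-102L-\alpha_n)\,\mathbb I_{\mathcal G}\longrightarrow1\quad\text{in probability.}$$
These variables are nonnegative, so their expectations are at least $1-o(1)$. Restricting the integral (B.5) to $E_n$ proves the second assertion. ∎
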